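\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Modeling Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\biboptions{authoryear,square}

\begin{document}

\begin{frontmatter}

\title{Exact partitioning from voxel pairs: A short proof of a corrected recovery theorem for DCE-HiSET}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DCE-HiSET segments a {\it dynamic contrast enhanced} (DCE) image sequence by merging regions according to the $p$-value of an equivalence test. The main theorem of Liu, Cuenod, Thomassin-Naggara, Chemouny and Rozenholc asserts that it recovers a separated partition with probability at least $1-\alpha-\beta_n$. This statement cannot be proved at its printed strength: we show that it already fails on an image of two voxels.

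We give a short proof of a corrected statement for the unchanged algorithm. A classical identity writes the statistic of two regions as a combination of the statistics of voxel pairs. One Chernoff bound and an inspection of the first wrong merge then suffice, even though the regions depend on the data. In particular, exact recovery holds with probability tending to one exponentially fast in the number of images, provided that the curves are separated voxel by voxel and that no voxel is isolated. Isolated voxels are allowed if the separation is multiplied by $2/\sqrt3$.

Our non-asymptotic margin is larger than the printed one and depends on the size of the largest region. Counterexamples show that none of the added requirements can simply be dropped. After two small changes to the algorithm, the same proof gives the bound $1-\alpha-\beta_n$ without restriction on the sizes or shapes of the regions.
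\end{abstract}

\begin{keyword}
DCE imaging \sep hierarchical segmentation \sep equivalence test \sep exact recovery
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{DCE imaging and HiSET}

A DCE sequence of $n$ images attaches a noisy {\it time curve} (TC) to each of the $N$ voxels of a grid. Averaging reduces the noise, on condition that one knows which voxels share the same true TC. The algorithm DCE-HiSET of \citet{Liu} looks for these groups by successive merges. Its parameters are a tolerance $\delta$ and a level $\alpha$.

Three results support it in \citet{Liu}, all for a true partition whose classes are $\delta$-separated. Their Theorem 1 bounds by $\alpha$ the probability of ending with too few clusters. Their Theorem 2 bounds by
\[
\beta_n:=N^3(n/2)^{-\kappa},\qquad \kappa>1,
\]
the probability that separated subsets are merged ahead of non-separated ones, when $n\geq5$ and
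\begin{equation}\label{printed}
n\delta^2\geq\max\left\{\sqrt n,\ 2(1+\kappa\log2)\log_2\frac n2\right\}.
\end{equation}
Their Corollary 2, the main result, concludes that recovery is exact with probability at least $1-\alpha-\beta_n$.

\subsection{Limitations}

Each of these three statements is false (Section \ref{sec:counter}). The published argument has three gaps: 1/ it treats the $p$-values of a separated pair as uniform, or larger, at every time scale, whereas separation constrains a single scale; 2/ it handles the current clusters as fixed sets, whereas they are selected from the data; 3/ it does not exclude that the algorithm stops too early. Any proof must therefore begin by changing the statement.

\subsection{Overview of this paper}

We keep the test, the two clustering steps and the control function of HiSET. Our proof rests on one event, on which the statistic of every pair of {\it voxels} is close to its mean. A deterministic identity transfers this control to all pairs of {\it regions}, however they were selected. The first wrong merge can then only join two isolated voxels that are barely separated. Early stopping is excluded by a union bound. The argument uses neither the independence of the scales nor any conditioning on past iterations.\medskip

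\noindent{\bf Reading Guide:} Section \ref{sec:method} recalls the algorithm and states the corrected results. Their proofs occupy \ref{app:lem1} to \ref{app:theo2}. Section \ref{sec:counter} gives the counterexamples. They are proved in \ref{app:prop1} and \ref{app:prop2}, and are not needed for the positive results.

\subsection{Prior approaches to exact recovery}

We know of no other proof, and of no correction, of the theorem of \citet{Liu}. The closest works fall into three groups.

\paragraph{Test-based methods} The test in HiSET combines the multi-scale construction of \citet{BHL} with the intersection-union principle \citep{BH}. Concentration inequalities over families of regions were used to analyze region merging by \citet{NN}. That ordinary $p$-values are invalid for clusters estimated from the same data is the starting point of \citet{GBW}.

\paragraph{Pairwise methods} \citet[Appendix F]{EGV} show that single linkage recovers a Gaussian mixture in dimension $m$ when the squared separation exceeds a multiple of $\sqrt{m\log N}+\log N$. Our Theorem \ref{theo1} has the same rate and also relies on pairs of points only. Their result assumes a known number of classes and does not cover a dissimilarity computed from cluster averages.

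\paragraph{Variance-based methods} At each scale, the statistic of HiSET is the merging cost of \citet{Ward}. Its expression through pairwise distances, which is our key identity, is classical; see \citet{SR}. Recovery by Ward's method is studied in growing dimension by \citet{BHM} and \citet{Kimes}, and under separation and balance conditions by \citet{GRS} and \citet{ZHR}. Packing arguments for Ward's cost, akin to the one in \ref{app:prop2}, appear in \citet{Bateni}. None of these results is used in our proofs.

\section{Method}\label{sec:method}

\subsection{Statistical observation model and objective}

Let $\mathcal X$ be a grid of $N\geq2$ voxels, let $n\geq5$ and let $0<\alpha<1$.

\begin{ass}
At each voxel $x$ one observes $I^x=i^x+\eta^x\in\mathbb R^n$, where the true TC $i^x$ is deterministic and the $\eta^x$ are independent standard Gaussian vectors.
\end{ass}

This assumption is in force throughout. The level sets of $x\mapsto i^x$ are called {\it classes}, and the objective is to recover them. We denote by $\ell_0$ their number and by $b$ the size of the largest. A set of voxels is {\it pure} if it lies within one class. A merge is {\it wrong} if its result is not pure.

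\subsection{Equivalence test and dissimilarity measure}

Put $J:=\lfloor\log_2n\rfloor$ and $K_0:=J-1$. For $0\leq K\leq K_0$, let $\Pi_K$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each of the $2^K$ blocks $\{j:(k-1)2^{-K}<j/n\leq k2^{-K}\}$, and let $\Pi_{-1}=0$. The projections $Q_K:=\Pi_K-\Pi_{K-1}$ are mutually orthogonal. Their ranks are $m_0=1$ and $m_K=2^{K-1}$ for $K\geq1$, so that $m_K\leq n/4$.

For disjoint non-empty sets $X,Y$ with average observed TCs $\bar I^X,\bar I^Y$, define
\[
h=h(X,Y):=\frac{2}{|X|^{-1}+|Y|^{-1}},\qquad
S_K(X,Y):=\frac h2\,\big\|Q_K(\bar I^X-\bar I^Y)\big\|^2 .
\]
Let $\mu_K(X,Y)$ be the same expression computed from the true TCs. We write $x$ for $\{x\}$. For fixed sets, $S_K(X,Y)$ has the non-central law $\chi^2(m_K,\mu_K(X,Y))$, of mean $m_K+\mu_K(X,Y)$.\footnote{\citet{Liu} rescale the projected difference in order to obtain this law. The statistic $S_K$ is the only quadratic form in the projected difference that has it, so we take $S_K$ as the definition.}

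Given margins $\lambda_K:=n\delta_K^2>0$, let $F_K$ be the distribution function of $\chi^2(m_K,\lambda_K)$. The dissimilarity of HiSET is
\[
p(X,Y):=\max_Kp_K(X,Y),\qquad p_K(X,Y):=F_K(S_K(X,Y)).
\]
The law $\chi^2(m,\mu)$ increases stochastically with $\mu$. Hence, for fixed sets and $0\leq u\leq1$,
\begin{equation}\label{valid}
\PP[p(X,Y)\leq u]\leq u\quad\text{if }\mu_K(X,Y)\geq\lambda_K\text{ for some }K .
\end{equation}

Our condition on the margins involves a parameter $t>0$:
\begin{equation}\label{margin}
\lambda_K\geq16\sqrt{m_Kt}+544\,t .
\end{equation}

\begin{lem}\label{lem1} {\bf - Deviations -}
Suppose that \eqref{margin} holds at scale $K$, and let $U\sim\chi^2(m_K,\mu)$. Then
\begin{enumerate}
\item[(a)] $\PP[\pm(U-m_K-\mu)\geq\frac18\max(\lambda_K,\mu)]\leq e^{-t}$ for each sign;
\item[(b)] $F_K(m_K+\frac78\lambda_K)\leq e^{-t}$ and $F_K(m_K+\frac98\lambda_K)\geq1-e^{-t}$;
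\item[(c)] if $\mu=0$, then $\PP[F_K(U)>e^{-t}]\leq e^{-49t}$.
\end{enumerate}
\end{lem}
See \ref{app:lem1} for the proof.\hfill$\square$

\subsection{Clustering using equivalence test}

HiSET starts from the singletons. When there are $\ell\geq2$ clusters, it selects a pair of neighboring clusters minimizing $p$, and merges it if this minimum is at most
\[
c_\alpha(\ell):=\left(\frac{2\alpha}{\ell(\ell-1)}\right)^{1/J}.
\]
Otherwise the current step ends. In the first ({\it local}) step, two clusters are neighbors if they contain adjacent voxels. In the second ({\it global}) step, any two clusters are neighbors. The final number of clusters is denoted by $\ell^*$.

\subsubsection{Recovery of the partition}

\begin{defi}\label{def}\null\hfill\null
\begin{enumerate}
\item $\mathcal X$ is a {\em $\delta$-partition} if, for all voxels $x,y$ of different classes, $\mu_K(x,y)\geq\lambda_K$ for at least one $K$.
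\item A voxel is {\em isolated} if no adjacent voxel belongs to its class.
\item Two isolated voxels $x,y$ of different classes form a {\em critical pair} if $\mu_K(x,y)<\frac43\lambda_K$ for every $K$. With $\nu$ the number of critical pairs, we put $\alpha^*:=\nu\,c_\alpha(\ell_0)$, and $\alpha^*:=0$ if $\nu=0$.
\end{enumerate}
\end{defi}

For pure sets $X\ni x$ and $Y\ni y$,
\begin{equation}\label{pure}
\mu_K(X,Y)=h(X,Y)\,\mu_K(x,y).
\end{equation}
Since $h\geq1$, item 1 says that all subsets of different classes are separated, which is what the proofs of \citet{Liu} use. Their definition may also be read as concerning whole classes only. Proposition \ref{prop1}(iv) shows that this weaker reading does not suffice.

Observe that $\alpha^*=0$ when at most one voxel is isolated. It also vanishes, for any geometry, when item 1 holds with $2\delta_K/\sqrt3$ in place of $\delta_K$.

\begin{theo}\label{theo1} {\bf - Wrongly binding or stopping too late -}
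Let $\mathcal X$ be a $\delta$-partition. Suppose that \eqref{margin} holds for all $K$ and that $Je^{-t}<1-\alpha$. The probability that HiSET ever makes a wrong merge, and hence the probability that $\ell^*<\ell_0$, is at most
\[
\alpha^*+(2J+1)\binom N2e^{-t}.
\]
\end{theo}
See \ref{app:theo1} for the proof.\hfill$\square$

\begin{theo}\label{theo2} {\bf - Stopping too early -}
Suppose that \eqref{margin} holds for all $K$, with $t\geq b/43$ and $t\geq J^{-1}\log(N^2/\alpha)$. The probability that two final clusters lie within the same class is at most $JNe^{-t}$.
\end{theo}
See \ref{app:theo2} for the proof.\hfill$\square$

\begin{cor}\label{cor1} {\bf - Exact partitioning -}
Let $\mathcal X$ be a $\delta$-partition and let $\alpha+\beta_n<1$. Suppose that \eqref{margin} holds for all $K$, with
\begin{equation}\label{t}
t\geq\max\left\{(\kappa+1)\log\frac n2,\ \frac1J\log\frac{N^2}{\alpha},\ \frac b{43}\right\}.
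\end{equation}
Then HiSET returns exactly the classes with probability at least
\[
1-\alpha^*-(J+1)N^2e^{-t}\ \geq\ 1-\alpha^*-\beta_n .
\]
In the absence of critical pairs, this exceeds $1-\alpha-\beta_n$.
\end{cor}
Indeed, $J+1\leq n$ gives $(J+1)N^2e^{-t}\leq2N^2(n/2)^{-\kappa}\leq\beta_n<1-\alpha$, so both theorems apply. Their bounds add up to at most $\alpha^*+(J+1)N^2e^{-t}$. Outside the two events, the final clusters are pure and each class contains exactly one of them.\hfill$\square$\medskip

Theorem \ref{theo1} comes from the following deterministic lemma. Write $e_K:=S_K-m_K-\mu_K$ for the centered statistic, and consider the event
\[
E:=\left\{|e_K(x,y)|\leq\tfrac18\max(\lambda_K,\mu_K(x,y))\text{ for all voxels }x\neq y\text{ and all }K\right\}.
\]

\begin{lem}\label{lem2} {\bf - From voxels to regions -}
Suppose that \eqref{margin} holds for all $K$. On $E$, the following holds for all disjoint pure sets $X\ni x$ and $Y\ni y$.
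\begin{enumerate}
\item[(a)] If $X,Y$ lie in the same class and $h\leq4$, then $p(X,Y)\leq e^{-t}$.
\item[(b)] If some $K$ satisfies both $\mu_K(x,y)\geq\lambda_K$ and $h\mu_K(x,y)\geq\frac43\lambda_K$, then $p(X,Y)\geq1-e^{-t}$.
\end{enumerate}
\end{lem}
See \ref{app:theo1} for the proof.\hfill$\square$

\subsubsection{Adaptation to the corrected dissimilarity}

To obtain a monotone hierarchy, \citet{Liu} also use a dissimilarity $\bar p$, initialized to $p$. When $C_1$ and $C_2$ merge into $C$, the value $\bar p(C,C')$ is the larger of $p(C,C')$ and of $\min_s\bar p(C_s,C')$, the minimum being over those $C_s$ that were neighbors of $C'$. By induction,
\[
p(X,Y)\leq\bar p(X,Y)\leq\max\{p(X',Y'):\emptyset\neq X'\subset X,\ \emptyset\neq Y'\subset Y\}.
\]
Whenever our proofs establish $p(X,Y)\leq e^{-t}$, they establish it for all such $X',Y'$ too. Therefore Theorems \ref{theo1} and \ref{theo2} and Corollary \ref{cor1} remain valid if $\bar p$ is used for selecting, for stopping, or for both.

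\subsubsection{A variant without geometric restrictions}

Two changes to the algorithm remove both $b$ and $\alpha^*$ from the statement. Replace $S_K$ and $c_\alpha(\ell)$ by
\[
\tilde S_K:=m_K+\min(1,2/h)\,(S_K-m_K),\qquad \tilde c:=\frac{2\alpha}{N(N-1)} .
\]

\begin{cor}\label{cor2} {\bf - Exact partitioning for the variant -}
Suppose that \eqref{margin} holds for all $K$, with $t\geq\max\{(\kappa+1)\log(n/2),\log(N^2/\alpha)\}$. The variant recovers any $\delta$-partition with probability at least $1-\alpha-\beta_n$.
\end{cor}
See \ref{app:theo2} for the proof.\hfill$\square$

\subsection{Parameter interpretation}

Take $\delta_K=\delta$ for all $K$. As $m_K\leq n/4$, condition \eqref{margin} holds with
\begin{equation}\label{tn}
t=t_n:=n\min\left\{\frac{\delta^4}{256},\ \frac{\delta^2}{1088}\right\}.
\end{equation}
For fixed $\mathcal X$, $\delta$, $\alpha$ and $\kappa$, this value satisfies \eqref{t} for all large $n$. A $\delta$-partition without critical pairs is then recovered by the original algorithm, except with probability $(J+1)N^2e^{-t_n}$. This proves the qualitative claim in the abstract of \citet{Liu}, with an exponential rate.

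\section{Counterexamples and results}\label{sec:counter}

\subsection{Material}

All the images below are single rows of voxels. All scales have the same margin $\lambda=n\delta^2$, and the dissimilarity is $p$, as in the statements of \citet{Liu}. Except in Proposition \ref{prop1}(iv), the images are $\delta$-partitions under either reading of the definition.

\subsection{Evaluation on small images}

\begin{prop}\label{prop1}\null\hfill\null
\begin{enumerate}
\item[(i)] Take two voxels with $\mu_0=\lambda$ and $\mu_K=0$ for $K\geq1$. For fixed $\alpha,\delta$ and $n\to\infty$, they are merged with probability $\alpha^{1/J}-O(Je^{-49t_n})$, which tends to $1$.
\item[(ii)] Take two voxels with the same TC. For fixed $n,\delta$ and $\alpha\to0$, the probability of exact recovery tends to $0$.
\item[(iii)] Take three consecutive voxels $x,y,z$ with $i^x=i^y$, $\mu_{K_0}(y,z)=\lambda$ and $\mu_K(y,z)=0$ for $K<K_0$. Fix $\alpha$ and $A\geq1$, and let $\lambda=A\sqrt n$ with $n=2^J\to\infty$. The probability that the first merge joins $y$ and $z$ stays bounded away from $0$.
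\item[(iv)] Take eight voxels with class labels $1,1,2,2,1,1,2,2$, such that voxels of different classes have $\mu_0=\lambda/4$ and $\mu_K=0$ for $K\geq1$. The two whole classes have $\mu_0=\lambda$ and no voxel is isolated. Yet, for fixed $\alpha,\delta$ and $n\to\infty$, a wrong merge occurs with probability tending to $1$.
\end{enumerate}
\end{prop}
See \ref{app:prop1} for the proof.\hfill$\square$\medskip

In (i), (iii) and (iv), with $\kappa$ fixed, condition \eqref{printed} eventually holds and $\beta_n\to0$. Thus (i) refutes Theorem 1 and Corollary 2 of \citet{Liu}, and shows that our term $\alpha^*$ is asymptotically attained. Item (iii) refutes their Theorem 2, even if the right side of \eqref{printed} is multiplied by a constant. In (ii) one may first choose $\kappa$ and $\delta$ so that \eqref{printed} holds and $\beta_n<1/2$. Hence the margin has to depend on $\alpha$.

\subsection{Evaluation on large images}

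\begin{prop}\label{prop2}
Fix $n$ and $\alpha$. Take $N=2b$ voxels belonging alternately to two classes, whose TCs may be arbitrarily far apart. If $b\to\infty$, $\lambda\to\infty$ and $\lambda/b\to0$, the probability of exact recovery tends to $0$.
\end{prop}
See \ref{app:prop2} for the proof.\hfill$\square$\medskip

With $\kappa\log(n/2)=4\log N$ and $\lambda=9\log N$, condition \eqref{printed} holds for large $N$ and $\beta_n=1/N$. So the printed corollary fails even when the classes are very well separated. Moreover, for fixed $n$, the linear dependence on $b$ in \eqref{t} is of the optimal order.

\section{Discussion}

We have not proved the printed theorem, which is false. We have proved its qualitative content and a corrected quantitative form. The absence of wrong merges only needs $t$ of order $\log N+\log J$, apart from critical pairs. Completing all the correct merges may need much more, because greedy merging sorts the noise of a large class into groups that look different from one another.

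Two limits remain. First, the constants in \eqref{margin} are not optimized, and they give nothing for the numerical illustration of \citet{Liu} with $n=100$ and $\delta=1$. Second, Proposition \ref{prop2} keeps $n$ fixed. For fixed $\delta$, Corollary \ref{cor1} asks for $n$ of order at least $b$, and we do not know whether far fewer images suffice for the original algorithm. For the variant they do, by Corollary \ref{cor2}.

\appendix

\section{Proof of Lemma \ref{lem1} - Deviations}\label{app:lem1}

We drop the index $K$. The computation is the standard Chernoff bound; compare \citet{Birge}. Put $v=m+2\mu$. For $0<s<1/2$,
\[
\log\EE e^{\pm s(U-m-\mu)}=\frac m2\big(-\log(1\mp2s)\mp2s\big)+\frac{2\mu s^2}{1\mp2s}\leq\frac{vs^2}{1-2s}.
\]
For $u>0$, Markov's inequality with $s=u/(2(v+u))$ gives
\[
\PP[\pm(U-m-\mu)\geq u]\leq\exp\left(-\frac{u^2}{4(v+u)}\right).
\]
Let $L=\max(\lambda,\mu)$. For $u=L/8$, the ratio in the exponent is at least $L^2/(256m+544L)$. This is at least $t$, since \eqref{margin} gives
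\[
L^2\geq16L\sqrt{mt}+544Lt\geq(256m+544L)\,t .
\]
This proves (a), and (b) is the case $\mu=\lambda$. By (b), $F(U)>e^{-t}$ implies $U-m>7\lambda/8$. For $\mu=0$ and $u=7\lambda/8$ the ratio is $49\lambda^2/(256m+224\lambda)\geq49t$, which proves (c).\hfill$\square$

\section{Proof of Theorem \ref{theo1} - Wrongly binding}\label{app:theo1}

\noindent{\it Proof of Lemma \ref{lem2}}\\
Let $a_u=1/|X|$ for $u\in X$ and $a_u=-1/|Y|$ for $u\in Y$. These weights sum to zero, so any vectors $w_u$ satisfy
\[
\Big\|\sum_ua_uw_u\Big\|^2=-\frac12\sum_{u\neq v}a_ua_v\|w_u-w_v\|^2,
\]
where the last sum is over ordered pairs. Taking $w_u=Q_KI^u$ gives $S_K(X,Y)=-\frac h2\sum_{u\neq v}a_ua_vS_K(u,v)$. Subtracting expectations, we get for every pair of disjoint non-empty sets
\[
e_K(X,Y)=-\frac h2\sum_{u\neq v}a_ua_v\,e_K(u,v).
\]
The total weight is $\frac h2\sum_{u\neq v}|a_ua_v|=\frac h2(4-\frac2h)=2h-1$. As $X$ and $Y$ are pure, each $\mu_K(u,v)$ equals $0$ or $\mu:=\mu_K(x,y)$. Hence, on $E$ and by \eqref{pure},
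\begin{equation}\label{key}
|S_K(X,Y)-m_K-h\mu|\leq\frac{2h-1}8\max(\lambda_K,\mu).
\end{equation}
In case (a), $\mu=0$ and \eqref{key} gives $S_K-m_K\leq\frac78\lambda_K$ at every scale. In case (b), it gives $S_K-m_K\geq\frac34h\mu+\frac18\mu\geq\frac98\lambda_K$ at the given scale. Lemma \ref{lem1}(b) concludes in both cases.\hfill$\square$\medskip

\noindent{\it Proof of Theorem \ref{theo1}}\\
We may assume $\ell_0\geq2$. Since $1-\alpha^{1/J}\geq(1-\alpha)/J>e^{-t}$, we have $c_\alpha(\ell_0)\leq\alpha^{1/J}<1-e^{-t}$. Besides $E$, consider the events
\begin{align*}
E'&:=\{p(x,y)>e^{-t}\text{ for all voxels $x,y$ of different classes}\},\\
E''&:=\{p(x,y)>c_\alpha(\ell_0)\text{ for all critical pairs}\}.
\end{align*}
By Lemma \ref{lem1}(a) and \eqref{valid}, the three events fail with probabilities at most $2J\binom N2e^{-t}$, $\binom N2e^{-t}$ and $\alpha^*$ respectively.

Suppose that all three hold and that there is a first wrong merge, joining $X\ni x$ and $Y\ni y$. Just before it all clusters are pure, so there are at least $\ell_0$ of them. Therefore
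\[
p(X,Y)\leq c_\alpha(\ell_0)<1-e^{-t}.
\]
The voxels $x,y$ belong to different classes, and $h\geq4/3$ unless $X$ and $Y$ are both singletons. Lemma \ref{lem2}(b) thus forces $X=\{x\}$, $Y=\{y\}$ and $\mu_K(x,y)<\frac43\lambda_K$ for every $K$.

If $x$ were not isolated, an adjacent voxel of its class would lie in a pure cluster $Z$, which is a neighbor of $\{x\}$ in either step. As $h(x,Z)<2$, Lemma \ref{lem2}(a) and $E'$ would give $p(x,Z)\leq e^{-t}<p(x,y)$, and the pair $(x,y)$ would not have been selected. So $x$ is isolated, and likewise $y$. The pair is therefore critical, which contradicts $E''$.\hfill$\square$

\section{Proof of Theorem \ref{theo2} - Stopping too early}\label{app:theo2}

There are at most $N3^b\leq Ne^{48t}$ pairs of disjoint non-empty subsets of a common class, because $43\log3<48$. Apply Lemma \ref{lem1}(c) to each of them at each scale. Outside an event of probability at most $JNe^{-t}$, all these pairs satisfy
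\[
p(X,Y)\leq e^{-t}\leq(\alpha/N^2)^{1/J}<c_\alpha(\ell)\qquad\text{for }2\leq\ell\leq N .
\]
The global step then cannot end while two clusters lie within the same class.\hfill$\square$\medskip

\noindent{\it Proof of Corollary \ref{cor2}}\\
We may assume $\alpha+\beta_n<1$. As for Corollary \ref{cor1}, $(J+1)N^2e^{-t}\leq\beta_n$. Thus $e^{-t}<\tilde c\leq\alpha<1-e^{-t}$.

The statistic is unchanged when $h\leq2$. When $h>2$, multiply \eqref{key} by $2/h$. For subsets of one class, this gives $\tilde S_K-m_K\leq\frac12\lambda_K$ at every scale. For subsets of different classes, it gives $\tilde S_K-m_K\geq\frac32\lambda_K$ at a separating scale. So Lemma \ref{lem2} holds for the variant, without the restriction $h\leq4$.

The proof of Theorem \ref{theo1} now applies with $\tilde c$ in place of $c_\alpha(\ell_0)$, and $\nu\tilde c\leq\alpha$. On the same event, early stopping is excluded by Lemma \ref{lem2}(a) and $e^{-t}<\tilde c$.\hfill$\square$

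\section{Proof of Proposition \ref{prop1} - Small images}\label{app:prop1}

(i) The voxels merge if and only if $p\leq\alpha^{1/J}$. The variable $p_0$ is uniform. By Lemma \ref{lem1}(c) and \eqref{tn}, all the other $p_K$ are at most $e^{-t_n}$, except with probability at most $Je^{-49t_n}$. Finally $e^{-t_n}<\alpha^{1/J}$ for large $n$.\medskip

(ii) Recovery requires $p\leq\alpha^{1/J}$. The law of $p$ does not depend on $\alpha$, and $p>0$ almost surely.\medskip

(iii) At scale $K_0$ we have $m=n/4$ and $\lambda/\sqrt{2m}=A\sqrt2$. The statistic $S_{K_0}(y,z)$ equals its pure noise version plus $\lambda+O_\PP(\sqrt\lambda)$. By the central limit theorem,
\[
\big(p_{K_0}(x,y),\,p_{K_0}(y,z)\big)\longrightarrow\big(\Phi(G_1-A\sqrt2),\,\Phi(G_2)\big)\quad\text{in law},
\]
where $\Phi$ is the standard normal distribution function and $(G_1,G_2)$ is a centered Gaussian pair with unit variances and correlation $1/4$. The event $p_{K_0}(y,z)<\frac12<p_{K_0}(x,y)$ thus has a positive limiting probability.

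For $K<K_0$, let $u_K=\PP[p_K(y,z)>\frac12]$. Stochastic monotonicity gives $u_K\leq\frac12$. Condition \eqref{margin} holds at scale $K$ for $\tau_K=\min\{A^22^{J-K}/1024,\lambda/1088\}$. Hence $u_K\leq2e^{-\tau_K}$, by Lemma \ref{lem1}(c) if $e^{-\tau_K}\leq\frac12$ and trivially otherwise. So $\sum_Ku_K$ is bounded in $n$, and $\prod_K(1-u_K)\geq\exp(-2\sum_Ku_K)$ is bounded away from $0$.

The scales are independent. Therefore $p(y,z)\leq\frac12<p(x,y)$ with probability bounded away from $0$. It remains to note that $c_\alpha(3)\to1$.\medskip

(iv) Until a wrong merge occurs, the clusters of the local step have at most two voxels. By \eqref{pure}, all pairs of such sets have $\mu_K\leq\lambda/2$. By Lemma \ref{lem1}(a), with probability $1-O(Je^{-t_n})$ they all have $S_K\leq m_K+\frac58\lambda$ at every scale. Then $p\leq e^{-t_n}<c_\alpha(8)$ for large $n$, so the local step cannot end before a wrong merge.\hfill$\square$

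\section{Proof of Proposition \ref{prop2} - Large images}\label{app:prop2}

The positive constants $A_1,A_2,A_3$ depend only on $n$. Let $M=2^{K_0}\geq2$ and $W=\sum_KS_K$. Fix a class $C$, and view the vectors $\xi_x=\Pi_{K_0}\eta^x$, $x\in C$, as standard Gaussian vectors of $\mathbb R^M$. For disjoint non-empty $X,Y\subset C$,
\begin{equation}\label{ward}
W(X,Y)=\frac h2\|\bar\xi^X-\bar\xi^Y\|^2=|X|\|\bar\xi^X\|^2+|Y|\|\bar\xi^Y\|^2-|X\cup Y|\|\bar\xi^{X\cup Y}\|^2 .
\end{equation}
By the law of large numbers, with probability tending to $1$,
\begin{equation}\label{lln}
\sum_{x\in C}\|\xi_x-\bar\xi^C\|^2\geq b\qquad\text{and}\qquad\sum_{x\in C}\|\xi_x\|^4\leq A_1b .
\end{equation}
We show that, for large $b$, \eqref{lln} is incompatible with exact recovery. Assume both. Adjacent voxels belong to different classes, so all merges take place in the global step.

\paragraph{The selected pair is nearly the cheapest} We claim that, for large $\lambda$, a merged pair $(X,Y)$ and any pair $(X',Y')$ of current clusters satisfy
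\begin{equation}\label{compare}
W(X,Y)\leq\min\left\{4J\lambda,\ 16J\,W(X',Y')+\tfrac14\right\}.
\end{equation}
The first bound holds because $p(X,Y)\leq\alpha^{1/J}<1$, while $F_K(4\lambda)\to1$. It implies the second when $r:=W(X',Y')^{1/2}\geq\sqrt\lambda/2$.

Otherwise let $g=\sqrt\lambda-r>\sqrt\lambda/2$, and define $\varepsilon>0$ by $18J\varepsilon^2=1/4$. The number $F_K(R^2)$ is the standard Gaussian measure of a ball of radius $R$ in $\mathbb R^{m_K}$ whose center has norm $\sqrt\lambda$. For $R=r$, this ball lies in a half-space at distance $g$ from the origin, so $p(X',Y')\leq e^{-g^2/2}$. For $R=r+3\varepsilon$, it contains a ball of radius $\varepsilon$ whose points have norm at most $g-\varepsilon$. For large $\lambda$ it follows that
\[
F_K\big((r+3\varepsilon)^2\big)\geq A_2e^{-(g-\varepsilon)^2/2}>e^{-g^2/2}\geq p(X',Y')\geq p_K(X,Y).
\]
Hence $S_K(X,Y)\leq2r^2+18\varepsilon^2$ for every $K$, and \eqref{compare} follows.

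\paragraph{A cheap pair exists} Suppose that $C$ is divided into $j\geq6$ clusters. By Jensen's inequality and \eqref{lln}, $\sum_X|X|\|\bar\xi^X\|^4\leq A_1b$. So at least $j/2$ clusters satisfy both $|X|\leq4b/j$ and $|X|\|\bar\xi^X\|^4\leq4A_1b/j$. Put $R=j^{1/(2M)}$.

If two of these clusters have means of norm larger than $R$, the last expression in \eqref{ward} gives $W\leq8A_1b/(jR^2)$ for that pair. If not, at least $j/3$ of them have their means in the ball of radius $R$. Comparing volumes, two of these means are within $4R(j/3)^{-1/M}$ of each other, and the middle expression in \eqref{ward} applies with $h\leq4b/j$. In both cases some pair satisfies
\[
W(X',Y')\leq A_3\,b\,j^{-1-1/M}.
\]

\paragraph{Conclusion} By \eqref{ward}, the values of $W$ over the $b-1$ merges that build $C$ telescope to $\sum_{x\in C}\|\xi_x-\bar\xi^C\|^2\geq b$. For any integer $L\geq6$, \eqref{compare} therefore yields
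\[
b\leq4JL\lambda+16JA_3\,b\sum_{j>L}j^{-1-1/M}+\frac b4 .
\]
Choose $L$, depending only on $n$, so that the middle term is at most $b/4$. Then $\lambda\geq b/(8JL)$, which contradicts $\lambda/b\to0$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Baraud et al.(2003)]{BHL}
Baraud, Y., Huet, S., Laurent, B., 2003. Adaptive tests of linear hypotheses by model selection. Ann. Statist. 31, 225--251.

\bibitem[Bateni et al.(2025)]{Bateni}
Bateni, M., Dhulipala, L., Fletcher, W., Gowda, K.N., Hershkowitz, D.E., Jayaram, R., {\L}\c{a}cki, J., 2025. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047.

\bibitem[Berger and Hsu(1996)]{BH}
Berger, R.L., Hsu, J.C., 1996. Bioequivalence trials, intersection-union tests and equivalence confidence sets. Statist. Sci. 11, 283--319.

\bibitem[Birg\'e(2001)]{Birge}
Birg\'e, L., 2001. An alternative point of view on Lepski's method. In: State of the Art in Probability and Statistics, IMS Lecture Notes Monogr. Ser. 36, 113--133.

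\bibitem[Borysov et al.(2014)]{BHM}
Borysov, P., Hannig, J., Marron, J.S., 2014. Asymptotics of hierarchical clustering for growing dimension. J. Multivariate Anal. 124, 465--479.

\bibitem[Even et al.(2024)]{EGV}
Even, B., Giraud, C., Verzelen, N., 2024. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

\bibitem[Gao et al.(2024)]{GBW}
Gao, L.L., Bien, J., Witten, D., 2024. Selective inference for hierarchical clustering. J. Amer. Statist. Assoc. 119, 332--342.

\bibitem[Gro{\ss}wendt et al.(2019)]{GRS}
Gro{\ss}wendt, A., R\"oglin, H., Schmidt, M., 2019. Analysis of Ward's method. arXiv:1907.05094.

\bibitem[Kimes et al.(2014)]{Kimes}
Kimes, P.K., Liu, Y., Hayes, D.N., Marron, J.S., 2014. Statistical significance for hierarchical clustering. arXiv:1411.5259.

\bibitem[Liu et al.(2018)]{Liu}
Liu, F., Cuenod, C.-A., Thomassin-Naggara, I., Chemouny, S., Rozenholc, Y., 2018. Hierarchical segmentation using equivalence test (HiSET): Application to DCE image sequences. arXiv:1810.03586.

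\bibitem[Nock and Nielsen(2004)]{NN}
Nock, R., Nielsen, F., 2004. Statistical region merging. IEEE Trans. Pattern Anal. Mach. Intell. 26, 1452--1458.

\bibitem[Sz\'ekely and Rizzo(2005)]{SR}
Sz\'ekely, G.J., Rizzo, M.L., 2005. Hierarchical clustering via joint between-within distances: Extending Ward's minimum variance method. J. Classification 22, 151--183.

\bibitem[Ward(1963)]{Ward}
Ward, J.H., 1963. Hierarchical grouping to optimize an objective function. J. Amer. Statist. Assoc. 58, 236--244.

\bibitem[Zhao et al.(2020)]{ZHR}
Zhao, J., Hao, Y., Rashtchian, C., 2020. Unsupervised embedding of hierarchical structure in Euclidean space. arXiv:2010.16055.

\end{thebibliography}

\end{document}
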